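\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Log}{Log}
\newcommand{\Cb}{\mathbb C}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Kc}{\mathcal K}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ol}{\overline}

\title{Monotone codivergences and quantum information matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all codivergences between quantum states whose divergence matrices satisfy the data-processing inequality. Neither bilinearity nor any regularity is assumed. These codivergences are exactly the convergent power series in the spectral components of the quantum $\chi^2$-form whose coefficients are non-negative and operator monotone decreasing in each variable separately. Petz's classification of monotone metrics is the case where only the linear term is present. The main step shows that the inequality for $2\times2$ matrices already forces a codivergence to be a function of these spectral components. We also find all monotone codivergences that factorize over tensor products. Exactly one of them is real-valued and extends the classical $\chi^2$-codivergence.
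\end{abstract}

\section{Introduction}

A basic question in information geometry is which geometric structures are compatible with the processing of data. For Riemannian metrics the answer is known. On probability distributions, the Fisher metric is the only possibility up to scale \cite{cencov}. On quantum states, Petz \cite{petz}, following Morozova and \v Cencov \cite{morozova}, showed that the metrics contracted by all channels are parametrized by operator monotone functions.

\medskip

Derumigny and Schmidt-Hieber \cite{codiv} introduced codivergences as a global counterpart of a metric. A codivergence $D(P_0|P_1,P_2)$ has to be approximately bilinear only when $P_1$ and $P_2$ are close to $P_0$. They proved that the matrix $(\chi^2(P_0|P_j,P_k))_{j,k}$, where $\chi^2(P_0|P_1,P_2)=\int p_1p_2/p_0-1$, decreases in the order of positive semi-definite matrices under every Markov kernel. This leads to the global version of the problem solved by Petz: to find all codivergences between quantum states that satisfy such a matrix data-processing inequality. Equivalently, one asks for all maps, linear or not, from states to vectors in a Hilbert space that send the reference state to the origin and turn every channel into a linear contraction.

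\medskip

This article solves that problem. To three states we attach a finitely supported family $(z_x)_{x>0}$, obtained by splitting the $\chi^2$-form according to the ratios $x$ of eigenvalues of the reference state. Theorem~\ref{thm:main} states that the solutions are exactly the convergent series
\[
 D=\sum_{n\ge1}\ \sum_{x_1,\dots,x_n}\kappa_n(x_1,\dots,x_n)\,z_{x_1}\cdots z_{x_n}
\]
in which $\kappa_n$ is non-negative, symmetric, and operator monotone decreasing in each variable. This class is strictly larger than the one generated from Petz's metrics by sums, products and limits.

\medskip

The statistical motivation comes from lower bounds. Divergence matrices control changes of expectation and thereby the bias-variance trade-off \cite{biasvar}. Since a measurement is a channel, the matrix data-processing inequality is what carries such bounds over to quantum models. The quantum Barankin matrix of \cite{gessner} is an instance. For $m\geq 2$ copies of a system it is a non-linear function of the single-copy states, and it appears in our classification with $\kappa_n=2\binom mn/(1+x_1\cdots x_n)$.

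\medskip

The earlier classification results that we know of all start from a bilinear form. Kumagai \cite{kumagai} extended Petz's theorem to unnormalized states, and Yamagata \cite{yamagata} dispensed with continuity by requiring monotonicity under a larger class of maps. The divergences associated with monotone metrics are studied in \cite{lesniewski,temme}. Our proof also draws on the theory of entrywise positivity preservers \cite{schoenberg,herz,fmp,hiai}. In that theory the kernel is assumed to be a function of given inner products. Here this has to be proved, and it is the central step.

\medskip

Section~\ref{sec:def} contains definitions and examples, and Section~\ref{sec:main} states the classification together with its complements. The reduction to the variables $z_x$ is carried out in Section~\ref{sec:two}, and the series is derived in Section~\ref{sec:series}. Section~\ref{sec:facts} supplies three lemmas on positive definite kernels. The remaining proofs are in the appendix.

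\medskip

\noindent\textit{Notation:} Operators act on finite-dimensional complex Hilbert spaces, and inner products are antilinear in the first argument. A state is a positive semi-definite operator of trace one. It is faithful if it is invertible. Except in Theorem~\ref{thm:domain} and its proof, codivergences are only evaluated at faithful states. A channel is a completely positive trace-preserving map that sends faithful states to faithful states. A kernel is positive definite if all its finite matrices are positive semi-definite. We write $\circ$ for the entrywise product of matrices and $\delta_y$ for the indicator function of $\{y\}$ on $(0,\infty)$. When the reference state $\sigma$ is clear, $\rho(s):=\sigma+s(\rho-\sigma)$.

\section{Quantum codivergences}\label{sec:def}

\subsection{Framework and definition}

\begin{defi}\label{def:codiv}
A \emph{quantum codivergence} $D$ assigns a complex number $D(\sigma|\rho_1,\rho_2)$ to every triple of faithful states on a common Hilbert space of any finite dimension, in such a way that
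\[
 D(\sigma|\rho_2,\rho_1)=\ol{D(\sigma|\rho_1,\rho_2)}\qquad\text{and}\qquad D(\sigma|\sigma,\sigma)=0 .
\]
Its \emph{divergence matrices} are $D[\sigma|\rho_1,\dots,\rho_M]:=(D(\sigma|\rho_j,\rho_k))_{1\le j,k\le M}$. We call $D$ \emph{$M$-monotone} if, for all channels $K$ and all faithful states,
\begin{equation}\label{eq:dpi}
 D[K\sigma|K\rho_1,\dots,K\rho_M]\le D[\sigma|\rho_1,\dots,\rho_M],
\end{equation}
and \emph{monotone} if it is $M$-monotone for every $M$.
\end{defi}

Inequality \eqref{eq:dpi} is the quantum form of \cite[Theorem 4.1]{codiv}. Complex values are allowed because Petz's theorem also covers Hermitian metrics. In \cite[Definition 2.2]{codiv}, a codivergence is moreover required to be non-negative on the diagonal and to have a local bilinear expansion. We omit both conditions, since they follow from monotonicity. The second one will be a consequence of Theorem~\ref{thm:main}. For the first, \eqref{eq:dpi} with $KX=(\tr X)\sigma$ shows that $D(\sigma|\cdot,\cdot)$ is a positive definite kernel whenever $D$ is monotone.

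\subsection{The $\chi^2$-profile}

Let $(e_i)$ be an orthonormal eigenbasis of $\sigma$ with eigenvalues $\sigma_i$, and write $A_{ij}=\langle e_i,Ae_j\rangle$. For $x>0$, set
\[
 \langle A,B\rangle_{\sigma,x}:=\sum_{i,j:\ \sigma_i/\sigma_j=x}\frac{\ol{A_{ij}}B_{ij}}{\sigma_j},
 \qquad
 z_x(\sigma|\rho_1,\rho_2):=\langle\rho_1-\sigma,\rho_2-\sigma\rangle_{\sigma,x}.
\]
The form $\langle\cdot,\cdot\rangle_{\sigma,x}$ is positive semi-definite and does not depend on the choice of the eigenbasis. We call the finitely supported function $z=(z_x)_{x>0}$ the \emph{profile} of the triple. For commuting states, $z=\chi^2\delta_1$, where $\chi^2$ is the classical $\chi^2$-codivergence. In general,
\begin{equation}\label{eq:sym}
 z_{1/x}=\ol{z_x}/x\qquad\text{and}\qquad \langle\rho_1,\rho_2\rangle_{\sigma,x}=\ind(x=1)+z_x .
\end{equation}

Three further rules follow directly from the definition. First, if triples with profiles $z^{(\ell)}$ are combined in a direct sum with common probability weights $p_\ell>0$, the resulting profile is $\sum_\ell p_\ell z^{(\ell)}$. Second, the tensor product of two triples with profiles $z,z'$ has the profile $z''$ given by
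\begin{equation}\label{eq:conv}
 \delta_1+z''=(\delta_1+z)*(\delta_1+z'),\qquad\text{where }\ \delta_x*\delta_y:=\delta_{xy}.
\end{equation}
Third, for $y>0$ and $|u|^2<y/(1+y)$, consider the faithful qubit state
\[
 \tau_y(u):=\frac1{1+y}\begin{pmatrix}y&0\\0&1\end{pmatrix}+\frac1{\sqrt{1+y}}\begin{pmatrix}0&u\\ \ol u&0\end{pmatrix}.
\]
Then
\begin{equation}\label{eq:qubit}
 z\big(\tau_y(0)\,\big|\,\tau_y(u),\tau_y(u')\big)=\ol u\,u'\,\delta_y+u\,\ol{u'}\,y^{-1}\delta_{1/y}.
\end{equation}

\subsection{Examples of monotone codivergences}

Let $\Kc$ be the set of functions $\kappa:(0,\infty)\to[0,\infty)$ that are operator monotone decreasing, that is, $\kappa(Y)\le\kappa(X)$ for all matrices $0<X\le Y$. By L\"owner's theorem (see \cite{kuboando}, applied to $x\mapsto\kappa(1/x)$), these are the functions
\begin{equation}\label{eq:loewner}
 \kappa(x)=\int_{[0,1]}\frac{d\mu(s)}{1-s+sx}
\end{equation}
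with $\mu$ a finite positive measure. In particular, they are real-analytic. Petz \cite{petz} (see also \cite[Theorem 1.2]{yamagata}) proved that for every $\kappa\in\Kc$, channel $K$, faithful state $\sigma$ and operator $A$,
\begin{equation}\label{eq:petz}
 \sum_x\kappa(x)\langle KA,KA\rangle_{K\sigma,x}\le\sum_x\kappa(x)\langle A,A\rangle_{\sigma,x}.
\end{equation}

\begin{defi}
Let $\Kc_n$ be the set of symmetric functions $\kappa_n:(0,\infty)^n\to[0,\infty)$ that belong to $\Kc$ as a function of each variable when the other variables are fixed. A sequence $(\kappa_n)_{n\ge1}$ is \emph{admissible} if $\kappa_n\in\Kc_n$ for all $n$ and $\kappa_n(1,\dots,1)^{1/n}\to0$.
\end{defi}

Applying \eqref{eq:loewner} to one variable at a time gives, for $\kappa_n\in\Kc_n$,
\begin{equation}\label{eq:bound}
 \kappa_n(x_1,\dots,x_n)\le\kappa_n(1,\dots,1)\prod_{i=1}^n\max(1,1/x_i).
\end{equation}
For any function $\kappa_n$ on $(0,\infty)^n$ and any triple with profile $z$, we define the finite sum
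\[
 \chi^2_{\kappa_n}(\sigma|\rho_1,\rho_2):=\sum_{x_1,\dots,x_n}\kappa_n(x_1,\dots,x_n)\,z_{x_1}\cdots z_{x_n}.
\]
For $n=1$ and $\kappa\in\Kc$, this is a monotone metric evaluated at $\rho_1-\sigma$ and $\rho_2-\sigma$. The choice $\kappa(x)=2/(1+x)$ gives the Bures metric, and $\kappa(x)=x^{-\alpha}$ with $\alpha\in[0,1]$ gives $\tr(\rho_1\sigma^{-\alpha}\rho_2\sigma^{\alpha-1})-1$.

\begin{prop}\label{prop:suff}
If $(\kappa_n)$ is admissible, then $\sum_{n\ge1}\chi^2_{\kappa_n}$ is a monotone codivergence.
\end{prop}

\begin{proof}
By \eqref{eq:bound}, the series converges absolutely for every finitely supported $z$. It is thus enough to treat one term. Let $Z_x:=(z_x(\sigma|\rho_j,\rho_k))_{j,k}$, and let $Z'_x$ be the same matrix for the images under $K$. Both are Gram matrices. Inequality \eqref{eq:petz} with $A=\sum_jv_j(\rho_j-\sigma)$, $v\in\Cb^M$, shows that $\sum_x\kappa(x)(Z_x-Z'_x)\ge0$ for all $\kappa\in\Kc$. By telescoping, the difference of the two sides of \eqref{eq:dpi} for $\chi^2_{\kappa_n}$ is
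\[
 \sum_{m=1}^n\ \sum_{(x_i)_{i\ne m}}Z'_{x_1}\circ\dots\circ Z'_{x_{m-1}}\circ
 \Big(\sum_{x_m}\kappa_n(x_1,\dots,x_n)\big(Z_{x_m}-Z'_{x_m}\big)\Big)\circ Z_{x_{m+1}}\circ\dots\circ Z_{x_n}.
\]
Each summand is positive semi-definite by the Schur product theorem.
\end{proof}

Table~\ref{tab} lists some examples. Its third row follows from \eqref{eq:conv} and its fourth row from \eqref{eq:sym}.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c}
 codivergence & $\kappa_n(x_1,\dots,x_n)$\\ \hline
 $\chi^2_\kappa(\sigma|\rho_1,\rho_2)$ & $\kappa(x_1)$ if $n=1$, and $0$ otherwise\\
 $\exp\big(\chi^2_\kappa(\sigma|\rho_1,\rho_2)\big)-1$ & $\kappa(x_1)\cdots\kappa(x_n)/n!$\\
 $\chi^2_\kappa(\sigma^{\otimes m}|\rho_1^{\otimes m},\rho_2^{\otimes m})$ & $\binom mn\kappa(x_1\cdots x_n)$\\
 $|\tr(\rho_1\rho_2\sigma^{-1})-1|^2$ & $(1/x_1+1/x_2)/2$ if $n=2$, and $0$ otherwise
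\end{tabular}
\caption{Monotone codivergences and their coefficients, for $\kappa\in\Kc$.}\label{tab}
\end{table}

\section{Data processing inequality for quantum divergence matrices}\label{sec:main}

Our main result is the converse of Proposition~\ref{prop:suff}. Sections~\ref{sec:two} and~\ref{sec:series} contain its proof.

\begin{thm}[Classification]\label{thm:main}
A quantum codivergence $D$ is monotone if and only if
\begin{equation}\label{eq:main}
 D=\sum_{n\ge1}\chi^2_{\kappa_n}
\end{equation}
for an admissible sequence $(\kappa_n)$. This sequence is unique. Moreover, $D$ is real-valued if and only if
\begin{equation}\label{eq:real}
 \kappa_n(1/x_1,\dots,1/x_n)=x_1\cdots x_n\,\kappa_n(x_1,\dots,x_n)\qquad\text{for all }n\text{ and }x_1,\dots,x_n>0.
\end{equation}
\end{thm}

In particular, $D(\sigma|\rho_1(s),\rho_2(t))=st\,\chi^2_{\kappa_1}(\sigma|\rho_1,\rho_2)+O(s^2t^2)$. A real-valued monotone $D$ is therefore a codivergence in the sense of \cite{codiv}. If $D$ is bilinear in $\rho_1-\sigma$ and $\rho_2-\sigma$, only $\kappa_1$ survives, and we recover Petz's theorem on the state space without a continuity assumption. By \eqref{eq:bound}, the same conclusion holds if we only assume that $D$ equals the $\chi^2$-codivergence on commuting states.

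\medskip

No single matrix size can replace monotonicity in the theorem. Given $M$, the entrywise map $a\mapsto|a|^p$ preserves the order on real positive semi-definite $M\times M$ matrices for all large $p$ \cite[Section 5]{hiai}. For large non-integer $p$ and the Bures function $\kappa$, the codivergence $|\chi^2_\kappa|^p$ is thus $M$-monotone, but it is not of the form \eqref{eq:main}.

\medskip

The $R_\alpha$ codivergences of \cite{codiv}, which include the $\chi^2$- and the Hellinger codivergence, obey a product formula \cite[Proposition 2.6]{codiv}. Accordingly, we call $D$ \emph{multiplicative} if
\[
 1+D(\sigma\otimes\sigma'|\rho_1\otimes\rho_1',\rho_2\otimes\rho_2')
 =\big(1+D(\sigma|\rho_1,\rho_2)\big)\big(1+D(\sigma'|\rho_1',\rho_2')\big)
\]
for all pairs of triples. The proof of the next result is given in Section~\ref{app:mult}.

\begin{thm}\label{thm:mult}
A quantum codivergence is monotone and multiplicative if and only if there are an integer $N\ge0$ and $\alpha_1,\dots,\alpha_N\in[0,1]$ such that
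\[
 D(\sigma|\rho_1,\rho_2)=\prod_{\ell=1}^N\tr\big(\rho_1\sigma^{-\alpha_\ell}\rho_2\,\sigma^{\alpha_\ell-1}\big)-1 .
\]
The only one that is real-valued and whose local bilinear form on commuting states is the Fisher metric is $\tr(\rho_1\sigma^{-1/2}\rho_2\,\sigma^{-1/2})-1$.
\end{thm}

For $N=1$ and $\rho_1=\rho_2$, these are the divergences $\chi^2_\alpha$ of \cite{temme}.

\medskip

The terms of degree two already behave differently from metrics. Write $D\preceq D'$ if every divergence matrix of $D$ is bounded above by the corresponding matrix of $D'$. The normalized real monotone metrics have a smallest and a largest element \cite{petz}. The following proposition, proved in Section~\ref{app:new}, shows that this feature is lost in degree two. It also shows that monotone metrics do not generate the whole class.

\begin{prop}\label{prop:new}
\begin{enumerate}
\item[(i)] The two-copy Bures codivergence $\chi^2_{2/(1+x)}(\sigma^{\otimes2}|\rho_1^{\otimes2},\rho_2^{\otimes2})$ is not a pointwise limit of polynomials with non-negative coefficients in the codivergences $\chi^2_\kappa(\sigma|\rho_1,\rho_2)$, $\kappa\in\Kc$.
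\item[(ii)] The set of real-valued monotone codivergences that equal $(\chi^2)^2$ on commuting states has neither a smallest nor a largest element for $\preceq$.
\end{enumerate}
\end{prop}

Finally, codivergences in \cite{codiv} may take the value $+\infty$ and may be evaluated at distributions with smaller support than the reference. To cover this, let $U_\sigma$ stand for the set of states, faithful or not, on which $D(\sigma|\cdot,\cdot)$ is finite. The resulting statement is proved in Section~\ref{app:domain}.

\begin{thm}\label{thm:domain}
For every faithful $\sigma$, let $U_\sigma$ be a set of states containing $\sigma$. Assume that $K(U_\sigma)\subset U_{K\sigma}$ for all channels $K$, and that $U_\sigma\ne\{\sigma\}$ for some $\sigma$. Let $D(\sigma|\cdot,\cdot)$ be defined on $U_\sigma\times U_\sigma$ and satisfy the conditions of Definition~\ref{def:codiv}, including \eqref{eq:dpi} for all $M$ and all $\rho_1,\dots,\rho_M\in U_\sigma$. Then there are unique $\kappa_n\in\Kc_n$ with $\sup_n\kappa_n(1,\dots,1)^{1/n}<\infty$ such that \eqref{eq:main} holds for all $\rho_1,\rho_2$ in
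\[
 U_\sigma^\circ:=\{\rho(s):\rho\in U_\sigma,\ 0\le s<1\}.
\]
If every $U_\sigma$ is the set of all states, then \eqref{eq:main} holds for all states $\rho_1,\rho_2$.
\end{thm}

\section{Divergence matrices of size two}\label{sec:two}

\begin{thm}\label{thm:profile}
A $2$-monotone codivergence takes the same value at any two triples with the same profile. The two triples may act on spaces of different dimensions.
\end{thm}

The proof uses the fact that a channel preserves $D(\sigma|\rho_1,\rho_2)$ as soon as it can be reversed on $\sigma$ and on just one of the two other states. A related orthogonality argument for bilinear forms appears in \cite{yamagata}.

\begin{lemma}\label{lem:reverse}
Let $D$ be $2$-monotone. Let $K,R$ be channels such that $RK\sigma=\sigma$, and $RK\rho_j=\rho_j$ for at least one $j\in\{1,2\}$. Then $D(K\sigma|K\rho_1,K\rho_2)=D(\sigma|\rho_1,\rho_2)$.
\end{lemma}

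\begin{proof}
The matrix $D[\sigma|\rho_1,\rho_2]-D[K\sigma|K\rho_1,K\rho_2]$ is positive semi-definite. By \eqref{eq:dpi} for $R$, its $j$-th diagonal entry is at most zero. Its $j$-th row and column therefore vanish.
\end{proof}

We apply the lemma twice. First we pass to a larger system, on which $\rho_2$ becomes a product state and $\rho_1$ becomes a mixture of a pure state and the reference state. Then we compress to the span of the spectral components of that pure state. The purification is chosen so that the compressed triple can be read off from the profile. It is modeled on the energy ladders that serve as coherence reservoirs in quantum thermodynamics \cite{aberg}.

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Consider two triples with the same profile $z$. We describe the construction for one of them, denoted by $(\sigma,\rho_1,\rho_2)$ and acting on a space $H$ of dimension $d$. The parameters $t$, $\Lambda$ and $\varepsilon$ below are chosen so that they work for both triples.

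\medskip

\emph{Choice of parameters.} Take $t\in(0,1)$ so close to $1$ that $\omega:=\rho_1(1/t)$ is a faithful state. The eigenvalues of the two reference states generate a multiplicative subgroup $G$ of $(0,\infty)$. It is finitely generated and torsion-free, hence isomorphic to $\mathbb Z^k$ for some $k\geq 0$. Let $\Lambda\subset G$ correspond to the box $\{1,\dots,L\}^k$, and put
\[
 \theta(x):=|\Lambda\cap x\Lambda|/|\Lambda|,\qquad x\in G.
\]
Then $\theta(1)=1$, $\theta(1/x)=\theta(x)$, and $\theta(x)\to1$ for fixed $x$ as $L\to\infty$. For large $L$, the entries
\[
 \widetilde\omega_{ij}:=\omega_{ij}/\theta(\sigma_i/\sigma_j)
\]
thus form a positive definite matrix of trace one. Fix such an $L$, and choose $u_1,\dots,u_d\in\Cb^d$ with $\langle u_j,u_i\rangle=\widetilde\omega_{ij}$.

Let $\Gamma:=\{g/\sigma_i:g\in\Lambda,\ 1\le i\le d\}$, and let $(b_a)_{a\in\Gamma}$ be the standard basis of $\Cb^\Gamma$. On $E:=(\Cb^d\otimes\Cb^\Gamma)\oplus\Cb$, let $\gamma$ act as the scalar $\varepsilon a$ on $\Cb^d\otimes b_a$ and as $1-\varepsilon d\sum_{a\in\Gamma}a$ on the last summand. For small $\varepsilon>0$, this is a faithful state.

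\medskip

\emph{Extension.} In $H\otimes E$, define
\[
 \psi_g:=\sum_{i=1}^de_i\otimes u_i\otimes b_{g/\sigma_i}\quad(g\in\Lambda),
 \qquad \psi:=|\Lambda|^{-1/2}\sum_{g\in\Lambda}\psi_g .
\]
The vectors $\psi_g$ are orthonormal because $\tr\widetilde\omega=1$, and $(\sigma\otimes\gamma)\psi_g=\varepsilon g\,\psi_g$. The partial trace of $\psi\psi^*$ over $E$ has the entries
\[
 \langle u_j,u_i\rangle\,\frac{|\{(g,h)\in\Lambda^2:g/\sigma_i=h/\sigma_j\}|}{|\Lambda|}
 =\widetilde\omega_{ij}\,\theta(\sigma_i/\sigma_j)=\omega_{ij}.
\]
Consequently, the faithful states
\[
 \widehat\sigma:=\sigma\otimes\gamma,\qquad
 \widehat\rho_1:=t\,\psi\psi^*+(1-t)\widehat\sigma,\qquad
 \widehat\rho_2:=\rho_2\otimes\gamma
\]
have the partial traces $\sigma,\rho_1,\rho_2$. The channel $X\mapsto X\otimes\gamma$ reverses the partial trace on $\widehat\sigma$ and $\widehat\rho_2$. Lemma~\ref{lem:reverse} gives $D(\sigma|\rho_1,\rho_2)=D(\widehat\sigma|\widehat\rho_1,\widehat\rho_2)$.

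\medskip

\emph{Compression.} Let $W:\Cb^\Lambda\to H\otimes E$ be the isometry with columns $\psi_g$. The projection $P:=I-WW^*$ is non-zero and commutes with $\widehat\sigma$. Define channels to and from $\Cb^\Lambda\oplus\Cb$ by
\[
 KX:=W^*XW\oplus\tr(PX),\qquad
 RY:=WY_\Lambda W^*+Y_0\,\frac{P\widehat\sigma}{\tr(P\widehat\sigma)},
\]
where $Y_\Lambda$ and $Y_0$ are the two diagonal blocks of $Y$. The map $RK$ fixes $\widehat\sigma$ and $\psi\psi^*$, and hence $\widehat\rho_1$. A second application of Lemma~\ref{lem:reverse} yields
\begin{equation}\label{eq:normal}
 D(\sigma|\rho_1,\rho_2)=D(K\widehat\sigma|K\widehat\rho_1,K\widehat\rho_2).
\end{equation}

The three states on the right have trace one, so they are determined by their first blocks. For $g,h\in\Lambda$,
\[
 \langle\psi_g,\widehat\sigma\psi_h\rangle=\varepsilon g\,\ind(g=h),\qquad
 \langle\psi_g,\widehat\rho_1\psi_h\rangle=\frac t{|\Lambda|}+(1-t)\,\varepsilon g\,\ind(g=h).
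\]
Since $g\in\Lambda\cap(g/h)\Lambda$, we have $\theta(g/h)>0$. Using \eqref{eq:sym} and $\omega-\sigma=(\rho_1-\sigma)/t$,
\begin{align*}
 \langle\psi_g,\widehat\rho_2\psi_h\rangle
 &=\sum_{i,j}(\rho_2)_{ij}\,\langle u_i,u_j\rangle\,\frac{\varepsilon h}{\sigma_j}\,\ind\Big(\frac g{\sigma_i}=\frac h{\sigma_j}\Big)\\
 &=\frac{\varepsilon h}{\theta(g/h)}\,\langle\omega,\rho_2\rangle_{\sigma,g/h}
 =\frac{\varepsilon h}{\theta(g/h)}\Big(\ind(g=h)+\frac{z_{g/h}}t\Big).
\end{align*}
All these entries depend only on $z,t,\Lambda$ and $\varepsilon$. Both of the original triples therefore lead to the same triple on the right-hand side of \eqref{eq:normal}.
\end{proof}

\section{Derivation of the series expansion}\label{sec:series}

We now prove Theorem~\ref{thm:main}. Sufficiency is Proposition~\ref{prop:suff}, so let $D$ be monotone. By Theorem~\ref{thm:profile}, $D=F(z)$ for a function $F$ on the set of profiles.

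\subsection{Expansion near the reference state}\label{sec:local}

Fix distinct numbers $y_1,\dots,y_m>1$ and put $S:=\{1,y_1^{\pm1},\dots,y_m^{\pm1}\}$. Let
\[
 Q:=[-1,1]\times\{u\in\Cb:|u|\le1\}^m,
\]
with coordinatewise product and conjugation. For $\zeta=(\zeta_0,\dots,\zeta_m)\in Q$, set
\begin{equation}\label{eq:chart}
 z^\zeta:=\frac1{4(m+1)}\Big(\zeta_0\delta_1+\sum_{i=1}^m\big(\zeta_i\delta_{y_i}+\ol{\zeta_i}\,y_i^{-1}\delta_{1/y_i}\big)\Big).
\end{equation}
Consider a finite probability space whose points $a$ have masses $p_a>0$. To a $Q$-valued random variable $\xi$ on this space, associate the faithful state
\begin{equation}\label{eq:rhoxi}
 \rho^\xi:=\bigoplus_a\frac{p_a}{m+1}\Big(\tau_1\big(\xi_0(a)/\sqrt8\big)\oplus\bigoplus_{i=1}^m\tau_{y_i}\big(\xi_i(a)/2\big)\Big).
\end{equation}
By \eqref{eq:qubit} and the rule for direct sums, the triple $(\rho^0,\rho^\xi,\rho^\eta)$ has the profile $z^\zeta$ with $\zeta=E[\ol\xi\eta]$. Hence every $z^\zeta$ is a profile, and $f(\zeta):=F(z^\zeta)$ makes $(\xi,\eta)\mapsto f(E[\ol\xi\eta])$ a positive definite kernel. By Lemma~\ref{lem:schoenberg}, $f$ is given on $Q/2$ by a power series in $\zeta_0,\zeta_i,\ol{\zeta_i}$ with non-negative summable coefficients. Its constant term is $F(0)=0$.

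The variables $\zeta_0,\zeta_i,\ol{\zeta_i}$ are positive multiples of the coordinates $z_x^\zeta$, $x\in S$. By \eqref{eq:sym}, every sufficiently small profile supported in $S$ equals $z^\zeta$ for some $\zeta\in Q/2$. For these profiles we obtain
\begin{equation}\label{eq:local}
 F(z)=\sum_{n\ge1}\ \sum_{x_1,\dots,x_n\in S}\kappa_n(x_1,\dots,x_n)\,z_{x_1}\cdots z_{x_n}
\end{equation}
with symmetric coefficients $\kappa_n\ge0$. A power series in $\zeta_0,\zeta_i,\ol{\zeta_i}$ determines its coefficients. The $\kappa_n$ are therefore unique, and they do not change when $S$ is enlarged. This defines $\kappa_n$ on all of $(0,\infty)^n$.

By \eqref{eq:sym}, the coefficients of $\ol F$ are $\kappa_n(1/x_1,\dots,1/x_n)/(x_1\cdots x_n)$. Once \eqref{eq:main} is established, this proves the criterion \eqref{eq:real}.

\subsection{Extension to all states}\label{sec:global}

Fix $\sigma,\rho_1,\rho_2$ and $v\in\Cb^2$. Choose $T>1$ such that $\rho_1(s)$ and $\rho_2(s)$ are faithful states for $0\le s<T$. For $0<s<T^2$, define
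\[
 f_v(s):=\sum_{j,k=1}^2\ol{v_j}v_k\,F\big(s\,z(\sigma|\rho_j,\rho_k)\big).
\]
Then $f_v(ss')=\sum_{j,k}\ol{v_j}v_kD(\sigma|\rho_j(s),\rho_k(s'))$ is a positive definite kernel in $s,s'\in(0,T)$. For $0<r<1$, the channel $X\mapsto rX+(1-r)(\tr X)\sigma$ fixes $\sigma$ and maps $\rho_j(s)$ to $\rho_j(rs)$. By \eqref{eq:dpi}, $f_v$ is thus non-decreasing. Lemma~\ref{lem:widder} provides a positive measure $\mu$ on $\Rb$ with
\begin{equation}\label{eq:laplace}
 f_v(s)=\int s^\lambda\,d\mu(\lambda),\qquad0<s<T^2 .
\end{equation}
For small $s$, \eqref{eq:local} gives $f_v(s)=\sum_nc_ns^n$ with $c_n:=v^*\chi^2_{\kappa_n}[\sigma|\rho_1,\rho_2]\,v$, and $c_n\ge0$ by the Schur product theorem. Two positive measures on $\Rb$ coincide if their two-sided Laplace transforms are finite and equal on an open interval. Hence $\mu$ is the measure with mass $c_n$ at each integer $n\ge1$, and $f_v(1)=\sum_nc_n$. Since $v$ is arbitrary, polarization yields \eqref{eq:main}.

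For commuting $\sigma$ and $\rho_1=\rho_2$, the series is $\sum_n\kappa_n(1,\dots,1)(\chi^2)^n$, and $\chi^2$ can be arbitrarily large. Therefore $\kappa_n(1,\dots,1)^{1/n}\to0$.

\subsection{Operator monotonicity of the coefficients}\label{sec:opmon}

It remains to show that $\kappa:=\kappa_n(\cdot,y_2,\dots,y_n)$ belongs to $\Kc$ for all $n\geq 1$ and $y_2,\dots,y_n>0$. We first prove that $\kappa$ satisfies \eqref{eq:petz} for every traceless $A$.

\medskip

Fix $K$ and $\sigma$, and write $A=\sum_{j=1}^2v_j(\rho_j-\sigma)$ with faithful states $\rho_j$ and $v\in\Cb^2$. For $w\in\Rb\times\Cb^{n-1}$ close to zero, let
\[
 \rho_j^w:=\frac1n\big(\rho_j(w_1)\oplus\tau_{y_2}(w_2)\oplus\dots\oplus\tau_{y_n}(w_n)\big),
 \qquad \widetilde\sigma:=\rho_1^0=\rho_2^0 .
\]
Let $\widetilde K$ be the channel that keeps only the $n$ diagonal blocks and applies $K$ to the first of them. The profile of $(\widetilde\sigma,\rho_j^w,\rho_k^{w'})$ is
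\[
 \frac1n\Big(w_1w_1'\,z(\sigma|\rho_j,\rho_k)+\sum_{\ell=2}^n\big(\ol{w_\ell}\,w_\ell'\,\delta_{y_\ell}+w_\ell\,\ol{w_\ell'}\,y_\ell^{-1}\delta_{1/y_\ell}\big)\Big).
\]
After applying $\widetilde K$, the same formula holds with $z(K\sigma|K\rho_j,K\rho_k)$. By \eqref{eq:dpi}, the kernel
\[
 (w,w')\mapsto\sum_{j,k}\ol{v_j}v_k\Big(D\big(\widetilde\sigma\,\big|\,\rho_j^w,\rho_k^{w'}\big)-D\big(\widetilde K\widetilde\sigma\,\big|\,\widetilde K\rho_j^w,\widetilde K\rho_k^{w'}\big)\Big)
\]
is positive definite. By \eqref{eq:local}, it is near zero an absolutely convergent series $\sum_qc_q\,\ol{q(w)}\,q(w')$ over the monomials $q$ in $w_1,w_\ell,\ol{w_\ell}$. The monomial $q=w_1w_2\cdots w_n$ arises only from the term of degree $n$. By the symmetry of $\kappa_n$, its coefficient is
\[
 c_q=\frac{n!}{n^n}\sum_x\kappa(x)\big(\langle A,A\rangle_{\sigma,x}-\langle KA,KA\rangle_{K\sigma,x}\big).
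\]
Lemma~\ref{lem:coeff} gives $c_q\ge0$, which is \eqref{eq:petz}.

\medskip

We conclude with a block construction of the kind used in \cite{petz,yamagata}. Let $0<X\le Y$ be operators on $\Cb^d$, and let $V\subset\Cb^d$ be the range of $Y-X$. On $\Cb^d\oplus\Cb\oplus V$, consider the faithful state
\[
 \sigma:=c\,\big(X\oplus1\oplus(Y-X)|_V\big),\qquad c:=1/(1+\tr Y).
\]
Let $K$ be the channel to $\Cb^d\oplus\Cb$ with the two Kraus operators $(h_1,h_2,h_3)\mapsto(h_1,h_2)$ and $(h_1,h_2,h_3)\mapsto(h_3,0)$. Then $K\sigma=c(Y\oplus1)$. Take $A=ae^*$, where $a\in\Cb^d$ and $e$ is a unit vector in the summand $\Cb$. This operator is traceless and $KA=ae^*$. Inequality \eqref{eq:petz} now reads $\langle a,\kappa(Y)a\rangle/c\le\langle a,\kappa(X)a\rangle/c$. Thus $\kappa\in\Kc$, and the proof of Theorem~\ref{thm:main} is complete. \qed

\section{Facts about positive definite kernels}\label{sec:facts}

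The first lemma is a variant of the theorems of Schoenberg \cite{schoenberg}, Herz \cite{herz}, and FitzGerald, Micchelli and Pinkus \cite{fmp}. We include a proof because positivity is available here only for Gram matrices of uniformly bounded random variables. The set $Q$ is as in Section~\ref{sec:local}.

\begin{lemma}\label{lem:schoenberg}
Let $f:Q\to\Cb$. Assume that on every finite probability space, $(\xi,\eta)\mapsto f(E[\ol\xi\eta])$ is a positive definite kernel on the $Q$-valued random variables. Then $f$ is given on $Q/2$ by a power series in $\zeta_0,\zeta_1,\ol{\zeta_1},\dots,\zeta_m,\ol{\zeta_m}$ with non-negative summable coefficients.
\end{lemma}

\begin{proof}
Write $\ind=(1,\dots,1)$ and $C:=f(\ind)$. Every $\zeta\in Q$ is the mean of a random variable $\eta$ with finitely many values whose coordinates have modulus one. The $2\times2$ matrix of the kernel at $\ind$ and $\eta$ shows that $|f(\zeta)|\le C$.

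Next we prove continuity at each $\zeta\in Q/2$. Let $h\in Q/(2n)$. Give mass $1/2$ to the point $0$ and mass $1/(2n)$ to each of the points $1,\dots,n$. Let $\eta_0$ equal $2\zeta$ at the point $0$ and zero elsewhere. Let $\eta_j$ be obtained from $\eta_0$ by changing its value at the point $j$ to $2nh$. Represent the kernel as $\langle\varphi(\xi),\varphi(\eta)\rangle$ with $\varphi$ taking values in a Hilbert space. Since $E[\ol{\eta_j}\eta_k]=E[\ol{\eta_0}\eta_0]$ for all $j\ne k$ in $\{0,\dots,n\}$, the $n$ vectors $\varphi(\eta_j)-\varphi(\eta_0)$ are orthogonal. Each has norm at most $2\sqrt C$, and $\langle\varphi(\ind),\varphi(\eta_j)-\varphi(\eta_0)\rangle=f(\zeta+h)-f(\zeta)$. Summing over $j$ and using the Cauchy--Schwarz inequality gives $|f(\zeta+h)-f(\zeta)|\le2C/\sqrt n$.

Now let $G:=\{\pm1\}\times\{u\in\Cb:u^3=1\}^m\subset Q$. The assumption, applied to the uniform distribution on $N$ points, says that
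\[
 (g_1,\dots,g_N)\mapsto f\big((g_1+\dots+g_N)/N\big)
\]
is a positive definite function on the finite abelian group $G^N$. It is therefore a combination of characters with non-negative weights of sum $C$. Every character is a product, over the coordinates $u$ of all the $g_\nu$, of one of the factors $1$, $u$, $\ol u$.

The disc of radius $1/2$ lies in the convex hull of the cube roots of unity. For $\zeta\in Q/2$, we can thus draw $g_1,\dots,g_N$ i.i.d.\ from $G$ with independent coordinates and mean $\zeta$. The expectation of each character is then a monomial in $\zeta_0,\zeta_i,\ol{\zeta_i}$. Hence $p_N(\zeta):=E[f((g_1+\dots+g_N)/N)]$ is a polynomial with non-negative coefficients of sum $C$. As $f$ is bounded and continuous at $\zeta$, the law of large numbers gives $p_N(\zeta)\to f(\zeta)$. Pass to a subsequence along which every coefficient converges. The terms of degree larger than $r$ contribute at most $C2^{-r}$ on $Q/2$, uniformly in $N$. The limiting series therefore represents $f$ on $Q/2$.
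\end{proof}

\begin{lemma}\label{lem:widder}
Let $f:(0,T^2)\to\Rb$ be non-decreasing, and assume that $f(ss')$ is a positive definite kernel on $(0,T)$. Then $f(s)=\int s^\lambda d\mu(\lambda)$ for a positive measure $\mu$ on $\Rb$. In particular, $f$ is real-analytic.
\end{lemma}

\begin{proof}
The Bernstein--Widder theorem \cite{widder} states the following. If $g$ is continuous on an open interval and $g((u+u')/2)$ is a positive definite kernel, then $g(u)=\int e^{\lambda u}d\mu(\lambda)$ for a positive measure $\mu$. The function $g(u):=f(e^u)$ has this kernel property, and so it is midpoint convex. Being monotone, it is also locally bounded, and hence continuous.
\end{proof}

\begin{lemma}\label{lem:coeff}
Let $k(w,w')=\sum_qc_q\,\ol{q(w)}\,q(w')$, where $q$ runs over the monomials in $w_1$ and $w_\ell,\ol{w_\ell}$, $2\le\ell\le n$. Assume that the series converges absolutely and that $k$ is positive definite on a neighborhood of zero in $\Rb\times\Cb^{n-1}$. Then $c_q\ge0$ for all $q$.
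\end{lemma}

\begin{proof}
The coefficient of $q$ in a power series is a linear combination of partial derivatives at zero. It is thus a limit of difference quotients, which have the form $g\mapsto\sum_ia_ig(w^{(i)})$. Since $k$ is smooth, the corresponding non-negative numbers $\sum_{i,j}\ol{a_i}a_jk(w^{(i)},w^{(j)})$ converge to $c_q$.
\end{proof}

\section{Conclusion}

The matrix data-processing inequality alone determines the form of a quantum codivergence. Matrices of size two reduce it to a function of the $\chi^2$-profile. Matrices of all sizes turn this function into a power series whose coefficients are operator monotone decreasing in each variable. Adding the product formula leaves only finite products of the functionals $\tr(\rho_1\sigma^{-\alpha}\rho_2\sigma^{\alpha-1})$.

\medskip

We leave open the description of the extreme rays of $\Kc_n$ for $n\ge2$, and that of the $M$-monotone functions of the profile for a fixed $M$.

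\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:mult}}\label{app:mult}

Each factor in the product is multiplicative over tensor products and equals $1+\chi^2_\kappa$ with $\kappa(x)=x^{-\alpha_\ell}\in\Kc$. Expanding the product gives symmetrized products of functions in $\Kc$ as coefficients. Proposition~\ref{prop:suff} then shows monotonicity.

\medskip

Conversely, let $D$ be monotone and multiplicative. Let $\mathcal A$ be the algebra of finitely supported complex functions on $(0,\infty)$ with the product $*$. Define $\Phi:\mathcal A\to\Cb$ by
\[
 \Phi(\delta_1+z):=1+\sum_{n\ge1}\ \sum_{x_1,\dots,x_n}\kappa_n(x_1,\dots,x_n)\,z_{x_1}\cdots z_{x_n}.
\]
By \eqref{eq:bound}, $\Phi$ is entire on $\Cb^S$ for every finite $S$. By \eqref{eq:conv}, the identity $\Phi(w*w')=\Phi(w)\Phi(w')$ holds whenever $w-\delta_1$ and $w'-\delta_1$ are profiles. The profiles \eqref{eq:chart} form a neighborhood of zero in a real subspace $V$ with $\Cb^S=V\oplus iV$. The identity therefore extends to all $w,w'\in\mathcal A$.

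The entire function $\lambda\mapsto\Phi(\lambda\delta_1)$ is multiplicative and equals $1$ at $\lambda=1$. Comparing Taylor coefficients shows that it is $\lambda^N$ for an integer $N\ge0$. Hence $\Phi(\lambda w)=\lambda^N\Phi(w)$. If $N=0$, then $D=0$. Otherwise, $\Phi$ is a homogeneous polynomial of degree $N$ on each $\Cb^S$, and comparing the terms of top degree gives
\begin{equation}\label{eq:top}
 \Phi(w)=\sum_{x_1,\dots,x_N}\kappa_N(x_1,\dots,x_N)\,w_{x_1}\cdots w_{x_N}.
\end{equation}

\emph{Factorization.} Multiplicative polynomials are known to split into characters in related settings \cite{buchstaber}. We give a direct argument. For $x>0$, let $c_1(x),\dots,c_N(x)$ be the roots of the monic polynomial $\lambda\mapsto\Phi(\lambda\delta_1-\delta_x)$. Splitting a polynomial $q$ into linear factors and using multiplicativity, we find
\begin{equation}\label{eq:q}
 \Phi(q(\delta_x))=\prod_{\ell=1}^Nq(c_\ell(x)).
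\end{equation}
Taking $q(\lambda)=1+s\lambda^k$ and differentiating at $s=0$ gives $\kappa_1(x^k)=\sum_\ell c_\ell(x)^k$ for all integers $k\ge0$.

Put $r_m:=\exp(2^{-m})$. Power sums determine the roots, so we can label them such that $c_\ell(r_m)=c_\ell(r_{m+1})^2$ for all $m$. Since $\kappa_1$ is continuous, each power sum of the $c_\ell(r_m)$ tends to $\kappa_1(1)=N$. By Newton's identities, $c_\ell(r_m)\to1$. With the principal logarithm, $\alpha_\ell:=-2^m\Log c_\ell(r_m)\in\Cb$ is therefore independent of $m$ for large $m$. By \eqref{eq:q},
\begin{equation}\label{eq:factor}
 \Phi(w)=\prod_{\ell=1}^N\sum_xx^{-\alpha_\ell}w_x
\end{equation}
for all $w$ supported in $\{r_m^k:k,m\ge0\}$, which is a dense subset of $[1,\infty)$. Comparison with \eqref{eq:top} shows that, for arguments in this set,
\[
 N!\,\kappa_N(x_1,\dots,x_N)=\sum_\pi\prod_{i=1}^Nx_i^{-\alpha_{\pi(i)}},
\]
where $\pi$ runs over all permutations. Both sides are real-analytic in each variable, so the equality extends to $(0,\infty)^N$ one variable at a time. Thus \eqref{eq:factor} holds on all of $\mathcal A$, and $\kappa_1(x)=\sum_\ell x^{-\alpha_\ell}$.

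\medskip

\emph{The exponents lie in $[0,1]$.} Write $(\alpha_1,\dots,\alpha_N)=a+ib$ with $a,b\in\Rb^N$, and let a subscript $\pi$ denote permutation of the coordinates. As $\kappa_N\ge0$,
\[
 \Psi(u):=\sum_\pi\exp\big((a_\pi+ib_\pi)\cdot u\big)\ge0\qquad\text{for all }u\in\Rb^N.
\]
The second derivative of the real function $s\mapsto\kappa_1(e^{s})$ at zero is $\sum_\ell\alpha_\ell^2$. Hence $a\cdot b=0$. We have $a_\pi\cdot a\le\|a\|^2$, with equality if and only if $a_\pi=a$. In that case, $b_\pi\cdot a=b_\pi\cdot a_\pi=0$. It follows that
\[
 p(u):=\sum_{\pi:\,a_\pi=a}e^{ib_\pi\cdot u}=\lim_{s\to\infty}e^{-s\|a\|^2-a\cdot u}\,\Psi(u+sa)\ge0 .
\]
Suppose that $b\ne0$. The average of $p$ over $[-L,L]^N$ then tends to zero as $L\to\infty$, while the average of $|p|^2$ has a positive limit. This contradicts $|p|^2\le N!\,p$. All $\alpha_\ell$ are therefore real. The bound $\sum_\ell x^{-\alpha_\ell}\le N\max(1,1/x)$ from \eqref{eq:bound} forces $\alpha_\ell\in[0,1]$. Evaluating \eqref{eq:factor} at $w=\delta_1+z$ gives the asserted formula.

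\medskip

On commuting states, the local bilinear form is $\kappa_1(1)=N$ times the Fisher metric. For $N=1$, condition \eqref{eq:real} holds exactly when $\alpha_1=1/2$. \qed

\subsection{Proof of Proposition~\ref{prop:new}}\label{app:new}

(i) For a polynomial of the stated kind, the coefficient $\kappa_2(x,y)$ is a non-negative combination of functions $\kappa(x)\kappa'(y)+\kappa'(x)\kappa(y)$ with $\kappa,\kappa'\in\Kc$. As $\kappa$ and $\kappa'$ are non-increasing,
\begin{equation}\label{eq:super}
 \kappa_2(x,x)-2\kappa_2(x,1)+\kappa_2(1,1)\ge0\qquad\text{for all }x>0.
\end{equation}
This inequality passes to pointwise limits. Indeed, in the coordinates \eqref{eq:chart}, the polynomials have non-negative coefficients whose sum is the value at $\zeta=(1,\dots,1)$, and these values converge. As at the end of the proof of Lemma~\ref{lem:schoenberg}, every accumulation point of the coefficients represents the limit function on $Q/2$. By uniqueness, the coefficients converge. The two-copy Bures codivergence has $\kappa_2(x,y)=2/(1+xy)$, for which the left-hand side of \eqref{eq:super} tends to $-1$ as $x\to0$.

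\medskip

(ii) If $D\preceq D'$ are both monotone, then $D'-D$ is a positive definite kernel and a function of the profile. Section~\ref{sec:local} uses only these two properties. Hence $\kappa_n\le\kappa_n'$ pointwise.

For a member of the set in question, $\kappa_2(1,1)=1$, and all other $\kappa_n$ vanish by \eqref{eq:bound}. By \eqref{eq:loewner} and \eqref{eq:real}, the function $\kappa_2(x,1)$ is a mixture over $s\in[0,1]$ of
\[
 \frac12\Big(\frac1{1-s+sx}+\frac1{s+(1-s)x}\Big).
\]
This expression is convex in $s$ and symmetric about $s=1/2$. Thus $2/(1+x)\le\kappa_2(x,1)\le(1+1/x)/2$.

The functions $2/(1+xy)$ and $2/(x+y)$ belong to $\Kc_2$, satisfy \eqref{eq:real}, and attain the lower bound at $y=1$. The coefficient of a smallest element would lie below both and touch both at $y=1$. Since it is differentiable in $y$, the derivatives $-2x/(1+x)^2$ and $-2/(1+x)^2$ of the two functions at $y=1$ would agree. This fails for $x\ne1$. A largest element is excluded in the same way by $(1+1/(xy))/2$ and $(1/x+1/y)/2$. These attain the upper bound at $y=1$, with derivatives $-1/(2x)$ and $-1/2$. \qed

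\subsection{Proof of Theorem~\ref{thm:domain}}\label{app:domain}

Lemma~\ref{lem:reverse} holds with the same proof for states in $U_\sigma$. The new difficulty is that the state $\widehat\rho_1$ of Section~\ref{sec:two} might lie outside the domain.

\medskip

\emph{Step 1: there is $\beta>0$ such that, for every $\sigma$, all states with $-\beta\sigma\le\rho-\sigma\le\beta\sigma$ belong to $U_\sigma$.} Some domain contains a state different from its reference state. A two-outcome projective measurement then yields $\diag(q,1-q)\in U_{\diag(p,1-p)}$ with $p\in(0,1)$ and $q\ne p$. Put $\beta:=|q-p|$ and $A:=\rho-\sigma$. The channel that prepares $\sigma+(1-p)A/(q-p)$ on the first outcome and $\sigma-pA/(q-p)$ on the second maps $\diag(p,1-p)$ to $\sigma$ and $\diag(q,1-q)$ to $\rho$.

\medskip

\emph{Step 2: for $\rho_1,\rho_2\in U_\sigma$, the function $s\mapsto D(\sigma|\rho_1(s),\rho_2)$ is real-analytic on $(0,1)$.} Consider the triple
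\[
 s\sigma\oplus(1-s)\sigma,\qquad s\rho_1\oplus(1-s)\sigma,\qquad s\rho_2\oplus(1-s)\rho_2 .
\]
The last two states lie in the domain of the first, being the images of $\rho_1$ and $\rho_2$ under channels that map $\sigma$ to the first state. Adding the two diagonal blocks can be reversed on the first and the third state. Replacing the second block by its trace can be reversed on the first and the second state. Lemma~\ref{lem:reverse} gives
\[
 D(\sigma|\rho_1(s),\rho_2)=D\big(s\sigma\oplus(1-s)\,\big|\,s\rho_1\oplus(1-s),\,s\rho_2\oplus(1-s)\big).
\]
By the symmetric argument, the right-hand side also equals $D(\sigma|\rho_1,\rho_2(s))$. It follows that $D(\sigma|\rho_j(s),\rho_k(s'))=D(\sigma|\rho_j(ss'),\rho_k)$. As in Section~\ref{sec:global}, Lemma~\ref{lem:widder} now applies with $T=1$ to $s\mapsto\sum_{j,k}\ol{v_j}v_kD(\sigma|\rho_j(s),\rho_k)$. Polarization proves the claim.

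\medskip

\emph{Step 3: on the sets $U_\sigma^\circ$, $D$ is a function of the profile.} States in $U_\sigma^\circ$ are faithful. Let $(\sigma,\rho_1,\rho_2)$ and $(\sigma',\rho_1',\rho_2')$ be two such triples with the same profile. Apply the proof of Theorem~\ref{thm:profile} to $(\sigma,\rho_1(t),\rho_2)$ and $(\sigma',\rho_1'(t),\rho_2')$, with $\omega=\rho_1$ and $\omega=\rho_1'$ respectively. The choices of $\Lambda$, $\varepsilon$ and $\psi$ do not depend on $t$. For small $t$, the state $\widehat\rho_1$ lies in $U_{\widehat\sigma}$ by Step 1, and $\widehat\rho_2$ always does. Thus $D(\sigma|\rho_1(t),\rho_2)=D(\sigma'|\rho_1'(t),\rho_2')$ for small $t>0$. By Step 2 and the definition of $U_\sigma^\circ$, both sides are analytic on an open interval containing $(0,1]$. They therefore agree at $t=1$.

\medskip

\emph{Step 4: the expansion.} In \eqref{eq:rhoxi}, replace $\xi$ by $c\,\xi$, which multiplies \eqref{eq:chart} by $c^2$. By Step 1, all $\rho^\xi$ lie in $U^\circ_{\rho^0}$ if $c>0$ is small, and $c$ depends only on $S$ and $\beta$. Section~\ref{sec:local} then applies. Section~\ref{sec:global} applies to $\rho_1,\rho_2\in U^\circ_\sigma$, with $T>1$ chosen such that $\rho_j(s)\in U_\sigma^\circ$ for $0\leq s<T$. Convergence for one commuting triple with $\chi^2>0$ gives the growth bound. Section~\ref{sec:opmon} evaluates $D$ only at states arbitrarily close to the reference state, so it applies as well.

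\medskip

\emph{Step 5: singular states.} Suppose that every $U_\sigma$ is the set of all states. Theorem~\ref{thm:main} gives \eqref{eq:main} for faithful states, and the series is continuous in $\rho_1,\rho_2$ on the set of all states. Write $D(\sigma|\rho_1,\rho_2)=\langle\varphi(\rho_1),\varphi(\rho_2)\rangle$. It suffices to show that $\|\varphi(\rho)-\varphi(\rho(s))\|^2\to0$ as $s\uparrow1$, for every state $\rho$.

This quantity is the quadratic form of $D[\sigma|\rho,\rho(s)]$ at $(1,-1)$, so it does not increase under channels. For small $p>0$, the pair $(\sigma,\rho)$ is the image of $(\diag(p,1-p),\diag(1,0))$ under the channel that prepares $\rho$ or $(\sigma-p\rho)/(1-p)$. We may therefore assume that $(\sigma,\rho)$ is this diagonal pair.

Since all states are now allowed, the proof of Theorem~\ref{thm:profile} can be run with $t=1$. It then covers every triple in which $\rho_1$ is faithful or commutes with $\sigma$, because in the second case $\widetilde\omega=\rho_1\ge0$. The triples $(\sigma,\rho(s),\rho(s'))$ with $0<s,s'\le1$ have the profiles $ss'c\,\delta_1$, where $c=(1-p)/p$, and these are also profiles of faithful triples. With the entire function $f(u):=\sum_n\kappa_n(1,\dots,1)u^n$, we obtain
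\[
 \|\varphi(\rho)-\varphi(\rho(s))\|^2=f(c)-2f(sc)+f(s^2c),
\]
which tends to zero as $s\uparrow1$. \qed

\end{document}
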